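# A Sharp Sample-Complexity Threshold for Policy Gradient with a Dropped Discount Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Most implementations of policy gradient discount the rewards but average over the visited states without discounting. The resulting update is not a gradient, and for a fixed discount factor $\gamma$ its convergence has remained unresolved beyond tabular parameterizations. We determine the accuracy to which its fixed points can be learned. Consider state-aggregated policies and episodes of length $H$, and let $m=\min\{H,1/(1-\gamma)\}$. With a bounded number of actions and bounded coverability, polynomially many episodes suffice for any accuracy above a constant multiple of $(1-\gamma)m^{3/2}$. Below a smaller multiple, every algorithm needs $2^{\Omega(H)}$ episodes, and the order of this exponent is optimal. We also show that the update can fail without any approximation error. In a three-state problem with an invertible parameterization, it has an attracting cycle of nearly worst policies, while the true gradient reaches the optimal value from every initialization.

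## 1. Introduction

Policy gradient methods are among the main tools of reinforcement learning. Their theory rests on the fact that they ascend a smooth objective. In particular, approximate stationary points can be found with polynomially many episodes, even when the policy class is misspecified (Kakade & Langford, 2002; Agarwal et al., 2021).

The update used in practice is different. In the gradient of the discounted return, the term for step $h$ carries a factor $\gamma^{h-1}$. Standard implementations, including those of TRPO and PPO (Schulman et al., 2015; 2017), drop this factor and keep the discounted advantages (Thomas, 2014). We call the result the *mismatched update*.

Nota & Thomas (2020) proved that this update is in general not the gradient of any function, so the usual convergence arguments do not apply. This leaves two questions. Does it converge anyway? If not, can some other method find its fixed points efficiently?

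**Related works.** Existing guarantees are of three kinds.

The first treats the update as a biased gradient of the undiscounted objective (Baxter & Bartlett, 2001; Kakade, 2001). This gives stationarity up to an error floor proportional to $1-\gamma$ (Karimi et al., 2019). In our normalization, the direct bias estimate gives a floor of order $(1-\gamma)m^2$. The second changes the update, by sending $\gamma$ to one (Nota, 2022) or by reweighting the states (Che et al., 2023). The third proves global convergence for tabular parameterizations (Laroche & Tachet des Combes, 2021; Zhang et al., 2022; Wang et al., 2025).

On the negative side, Nota & Thomas (2020) give an example with aliased states whose fixed point is the worst policy. We know of no earlier lower bound on the cost of finding a fixed point.

**Contributions.** Let $\varepsilon_\star=(1-\gamma)m^{3/2}$.

1. We prove that the mismatched update can cycle among nearly worst policies even when every randomized policy is representable (Theorem 4.1).
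2. We give a polynomial-time algorithm that reaches accuracy $O(\varepsilon_\star)$, a factor $\sqrt m$ below the direct bias estimate (Theorem 5.1).
3. We prove that accuracy $c_0\varepsilon_\star$ requires $2^{\Omega(H)}$ episodes, for every $\gamma\in[0,1)$ and an absolute constant $c_0>0$ (Theorem 6.1). An upper bound with the same order of exponent holds at every accuracy (Proposition 6.2).

## 2. Framework

**Notations.** We consider a finite episodic Markov decision process (MDP) with state layers $\mathcal S_1,\dots,\mathcal S_H$, with $A\ge2$ actions, and with rewards $r_t=r(s_t,a_t)\in[0,1]$. A known map $\phi$ assigns a feature in $[d]$ to each state. A policy $x=(x_{ia})$ plays $a$ with probability $x_{ia}$ in every state of feature $i$. This is the state-aggregation model (see, e.g., Russo, 2023). We write

$$
J(x)=\frac1H\sum_{t=1}^H\mathbb E_x[r_t],\qquad \rho_i(x)=\frac1H\sum_{h=1}^H\mathbb P_x(\phi(s_h)=i).
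$$

Throughout, $\gamma\in[0,1)$, $m=\min\{H,1/(1-\gamma)\}$ and $\varepsilon_\star=(1-\gamma)m^{3/2}$.

**Problem formulation.** For a real sequence $c=(c_0,\dots,c_{H-1})$ and $s\in\mathcal S_h$, define

$$
Q^c_x(s,a)=\mathbb E_x\Big[\sum_{t=h}^Hc_{t-h}r_t\,\Big|\,s_h=s,\ a_h=a\Big],
$$

$$
G^c_{ia}(x)=\frac1H\sum_{h=1}^H\mathbb E_x\Big[\mathbf 1\{\phi(s_h)=i\}\Big(Q^c_x(s_h,a)-\sum_bx_{ib}Q^c_x(s_h,b)\Big)\Big].
$$

We omit the superscript when $c_l=\gamma^l$, and write $G^{\mathbf 1}$ when $c_l=1$. For a smooth parameterization $\theta\mapsto x(\theta)$ with positive probabilities, the mismatched update is

$$
U(\theta)=\frac1H\,\mathbb E\Big[\sum_{h=1}^H\nabla_\theta\log x_{\phi(s_h),a_h}\sum_{t=h}^H\gamma^{t-h}r_t\Big]=\sum_{i,a}G_{ia}\nabla_\theta x_{ia}. \tag{1}
$$

Replacing $G$ by $G^{\mathbf 1}$ gives $\nabla_\theta J$. Multiplying the $h$-th term by $\gamma^{h-1}$ instead gives the gradient of the discounted return, divided by $H$.

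**Interactions with the environment.** The learner runs episodes, chooses actions in any way, and observes states and rewards. Our lower bound also holds if it can sample transitions from arbitrary states.

**Fixed points.** We measure accuracy by

$$
\operatorname{Gap}(x)=\max_y\sum_{i,a}y_{ia}G_{ia}(x)=\sum_i\max_aG_{ia}(x)\in[0,H],
$$

where $y$ ranges over policies. This is the largest available improvement of the unclipped surrogate objective used in TRPO and PPO implementations. It does not depend on the parameterization. It vanishes exactly at the fixed points of projected ascent along $G$, and these exist by Brouwer's theorem.

**Definition 2.1.** A policy $x$ is an *$\varepsilon$-fixed point* if $\operatorname{Gap}(x)\le\varepsilon$.

With two actions $\pm1$, we describe a policy by its mean actions $z\in[-1,1]^d$ and set

$$
g_i(z)=\frac1H\sum_{h=1}^H\mathbb E\Big[\mathbf 1\{\phi(s_h)=i\}\,\frac{Q(s_h,1)-Q(s_h,-1)}2\Big].
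$$

Then $G_{ia}=(a-z_i)g_i$, so

$$
U=\sum_ig_i\nabla_\theta z_i,\qquad \operatorname{Gap}=\sum_i\big(|g_i|-z_ig_i\big). \tag{2}
$$

## 3. Assumptions

Our algorithm uses one structural parameter, and only when $H<1/(1-\gamma)$.

**A-1.** We have $\sum_i\sup_x\rho_i(x)\le\kappa$.

This is coverability (Xie et al., 2023), applied to features. Necessarily $\kappa\ge1$, and the learner need not know $\kappa$. The assumption always holds with $\kappa=d$. It holds with $\kappa=1$ when the feature depends only on the time step, as in our lower bound.

The next estimate needs no assumption. It relies on the orthogonality of score terms, which is familiar from variance bounds for policy gradient (see, e.g., Yuan et al., 2022).

**Proposition 3.1.** *For every policy $x$, every sequence $c$, and all weights $w_i\ge\rho_i(x)$,*

$$
\sum_{i:\,w_i>0}\ \sum_a\frac{x_{ia}\,G^c_{ia}(x)^2}{w_i}\le\frac{\|c\|_2^2}4 .
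$$

## 4. Exact dynamics

We first study the mismatched update without sampling noise.

**Cycling without approximation error.** Take $H=2$ and three states, each with its own feature. The initial state 1 gives no reward. From it, action $+1$ leads to state 2 and action $-1$ leads to state 3. In states 2 and 3, action $a$ earns $(1+a)/2$. The expected final reward is

$$
V(z)=\tfrac14(1+z_1)(1+z_2)+\tfrac14(1-z_1)(1+z_3)\in[0,1],
$$

and the discounted return is $\gamma V$.

**Theorem 4.1.** *Let $\gamma,\eta\in(0,1)$. There is a smooth diffeomorphism $\Psi:\mathbb R^3\to(-1,1)^3$, equal to the coordinatewise $\tanh$ outside a compact set, such that the following hold for $z=\Psi(\theta)$.*

1. *The flow $\dot\theta=U(\theta)$ has a locally exponentially attracting periodic orbit on which $V\le\eta$.*
2. *The true gradient flow $\dot\theta=\nabla_\theta(\gamma V)$ satisfies $V\to1$ from every initial point.*

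The map $\tanh$ is the tabular softmax. Thus the tabular convergence theorems depend on the coordinates, and not only on the expressiveness of the class. The discounted and undiscounted objectives also rank all policies identically here, so the failure is not a conflict between the two.

The proof uses the classical fact that a non-integrable one-form can be positive along a closed curve. The result is a policy gradient counterpart of the nonlinear temporal-difference example of Tsitsiklis & Van Roy (1997).

**Simulation of arbitrary fields.** Inconsistent time preferences turn a decision problem into a game between successive selves (Strotz, 1955). We show that dropping the discount factor can produce any binary-action game, and we quantify the strength of the incentives.

For $v:\{\pm1\}^n\to[-1,1]^n$, write $\bar v(z)=\mathbb E[v(\xi)]$, where the $\xi_i$ are independent signs with means $z_i$.

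**Proposition 4.2.** *Let $H\ge8$ and $\gamma\in[0,1)$. There is an integer $n\in[H/8,H/4]$ with the following property. For every $v:\{\pm1\}^n\to[-1,1]^n$, there is a two-action MDP with $n$ features such that*

$$
g_i(z)=\beta_i(z)\,\bar v_i(z),\qquad \beta_i(z)\ge\frac{\varepsilon_\star}{2000\,n},
$$

*for all $i$ and $z$. The feature depends only on the time step, and the expected reward at each step is the same for all policies. An episode, or a single transition, can be simulated with at most one evaluation of $v$.*

The construction pays an odd function of the difference between two identically distributed groups of actions. This function has mean zero, so the true gradient vanishes. Discounting gives the later group more credit than the earlier one, and the difference produces $\bar v$.

## 5. Stochastic approximation: Barrier-PG

When $H<1/(1-\gamma)$, it is natural to optimize $J$ and treat $G-G^{\mathbf 1}$ as a bias. This is not enough: an exact maximizer of $J$ can have a gap of order $(1-\gamma)m^2$ (Remark A.1). The difficulty comes from rarely played actions, where Proposition 3.1 gives little control.

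We therefore use softmax policies $x_{ia}\propto e^{\theta_{ia}}$ and a weighted log barrier,

$$
F_w(\theta)=J(x(\theta))+\lambda\sum_iw_i\sum_a\log x_{ia}(\theta).
$$

At a stationary point, every rare action has a strongly negative undiscounted advantage. This margin absorbs the bias.

> **Algorithm 1: Barrier-PG$(\varepsilon)$**
>
> 1. If $H\ge1/(1-\gamma)$, return the uniform policy. Otherwise set $w_i=1/d$ for all $i$.
> 2. *Policy update.* Set $\lambda=\varepsilon/(2A\|w\|_1)$. By stochastic gradient ascent from $\theta=0$, find $\theta$ with $\|\nabla F_w(\theta)\|_2\le\lambda/(2d)$.
> 3. Compute estimates $\hat\rho_i$ of $\rho_i(x(\theta))$ with error at most $1/(4d)$. If $\hat\rho_i\le3w_i/4$ for all $i$, return $x(\theta)$.
> 4. *Weight update.* Double every $w_i$ that fails this test, and go to step 2.

The stationarity argument for the log barrier is adapted from Agarwal et al. (2021). Alternating regularized policy optimization with updates of a frozen state distribution is used in stationary mean-field games (Ocello et al., 2025). There a monotonicity condition controls the outer loop; here doubling does.

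**Theorem 5.1.** *Suppose that A-1 holds, and let $\varepsilon\ge\sqrt{A\kappa}\,\varepsilon_\star$. With probability at least $1-\delta$, Barrier-PG returns an $\varepsilon$-fixed point using $\operatorname{poly}(d,A,H,1/\varepsilon,\log(1/\delta))$ episodes and arithmetic operations. If $H\ge1/(1-\gamma)$, the uniform policy has gap at most $\sqrt A\,\varepsilon_\star/2$, whatever the value of $\kappa$.*

## 6. Sample complexity below the threshold

**Theorem 6.1.** *There are absolute constants $c_0,c_1,H_0>0$ such that the following holds for all $H\ge H_0$ and $\gamma\in[0,1)$. Any algorithm that returns a $c_0\varepsilon_\star$-fixed point with probability at least $2/3$ on every MDP with $A=2$, $\kappa=1$ and $d\le H/4$ uses at least $2^{c_1H}$ episodes on one of them.*

Reusing trajectories by importance sampling, as in Kearns et al. (1999), gives the matching upper bound.

**Proposition 6.2.** *For every $\varepsilon>0$, an $\varepsilon$-fixed point can be found with probability at least $1-\delta$ from $A^{2H}\operatorname{poly}(d,A,H,1/\varepsilon,\log(1/\delta))$ episodes, with no bound on computation.*

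These results have three consequences for bounded $A$ and $\kappa$.

- **Long episodes.** If $H\ge1/(1-\gamma)$, the threshold has order $(1-\gamma)^{-1/2}$. With subexponentially many episodes, no algorithm improves the worst-case gap of the uniform policy by more than a constant factor.
- **Discount factors close to one.** If $H<1/(1-\gamma)$, the threshold has order $(1-\gamma)H^{3/2}$. Accuracy $\varepsilon$ is tractable exactly when $1-\gamma\lesssim\varepsilon H^{-3/2}$.
- **Independence of the method.** The lower bound applies to every learner. It cannot be avoided by baselines, critics, trust regions or step-size schedules.

## 7. Conclusion

The mismatched update need not converge, even for a fully expressive policy class. The cost of finding its fixed points changes from polynomial to exponential at accuracy of order $(1-\gamma)m^{3/2}$.

The threshold is sharp in $H$ and $\gamma$. We have not shown that the factor $\sqrt{A\kappa}$ is necessary. Theorem 6.1 concerns fixed points rather than returns, since all policies in its instances have the same return. Theorem 4.1 does show a loss of return, but for the exact flow and a nonlinear parameterization. Whether the same loss occurs for log-linear policies with linearly independent features remains open.

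## References

Agarwal, A., Kakade, S., Lee, J., and Mahajan, G. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

Babichenko, Y. and Rubinstein, A. Communication complexity of approximate Nash equilibria. *STOC*, 2017.

Baxter, J. and Bartlett, P. Infinite-horizon policy-gradient estimation. *JAIR*, 2001.

Che, F., Vasan, G., and Mahmood, A. R. Correcting discount-factor mismatch in on-policy policy gradient methods. *ICML*, 2023.

Hirsch, M. *Differential Topology*. Springer, 1976.

Kakade, S. Optimizing average reward using discounted rewards. *COLT*, 2001.

Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

Karimi, B., Miasojedow, B., Moulines, E., and Wai, H.-T. Non-asymptotic analysis of biased stochastic approximation scheme. *COLT*, 2019.

Kearns, M., Mansour, Y., and Ng, A. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.

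Laroche, R. and Tachet des Combes, R. Dr Jekyll & Mr Hyde: The strange case of off-policy policy updates. *NeurIPS*, 2021.

Nota, C. On the convergence of discounted policy gradient methods. arXiv preprint, 2022.

Nota, C. and Thomas, P. Is the policy gradient a gradient? *AAMAS*, 2020.

Ocello, A., Tiapkin, D., Mancini, L., Laurière, M., and Moulines, E. Finite-sample convergence bounds for trust region policy optimization in mean-field games. *ICML*, 2025.

Rubinstein, A. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016.

Russo, D. Approximation benefits of policy gradient methods with aggregated states. *Management Science*, 2023.

Schulman, J., Levine, S., Moritz, P., Jordan, M., and Abbeel, P. Trust region policy optimization. *ICML*, 2015.

Schulman, J., Wolski, F., Dhariwal, P., Radford, A., and Klimov, O. Proximal policy optimization algorithms. arXiv preprint, 2017.

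Strotz, R. Myopia and inconsistency in dynamic utility maximization. *Review of Economic Studies*, 1955.

Thomas, P. Bias in natural actor-critic algorithms. *ICML*, 2014.

Tsitsiklis, J. and Van Roy, B. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.

Wang, W., He, J., and Duan, X. Analysis of on-policy policy gradient methods under the distribution mismatch. arXiv preprint, 2025.

Xie, T., Foster, D., Bai, Y., Jiang, N., and Kakade, S. The role of coverage in online reinforcement learning. *ICLR*, 2023.

Yuan, R., Gower, R., and Lazaric, A. A general sample complexity analysis of vanilla policy gradient. *AISTATS*, 2022.

Zhang, S., Tachet des Combes, R., and Laroche, R. Global optimality and finite sample analysis of softmax off-policy actor critic under state distribution mismatch. *JMLR*, 2022.

# Appendix

Appendix A proves the results on exact dynamics. Appendix B analyzes the two algorithms, and Appendix C proves the lower bound. Appendix D proves Proposition 3.1 and states the two external results that we use.

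## A. Exact dynamics

### A.1. Proof of Theorem 4.1

**Step 1. A normal form.** In the three-state MDP, $2g=(\gamma\partial_1V,\partial_2V,\partial_3V)$ and $\partial_1V=(z_2-z_3)/4$. Consider the one-form

$$
\omega=2\sum_ig_i\,dz_i=dV-\frac{1-\gamma}4(z_2-z_3)\,dz_1 .
$$

By (2), for any parameterization $\Psi$, the field $2U$ is the Euclidean dual of the pullback $\Psi^*\omega$.

Let $z^\circ=(0,\eta-1,\eta-1)$, so that $V(z^\circ)=\eta/2$. Define $C(z)=(p,q,y)$ by

$$
p=z_1,\qquad q=\frac{1-\gamma}8(z_2-z_3),\qquad y=V-\frac\eta2-pq .
$$

Then $C(z^\circ)=0$, $\det DC(z^\circ)=(1-\gamma)/16>0$, and

$$
\omega=dV-2q\,dp=dy+p\,dq-q\,dp .
$$

Choose $u_0>0$ so small that the local inverse $C^{-1}$ is defined near the closed ball $\mathbb B$ of radius $2u_0$ about the origin, with $V\circ C^{-1}\le\eta$ on $\mathbb B$. Apply Lemma D.1 to $\operatorname{artanh}\circ\,C^{-1}$ and compose the result with $\tanh$. This gives a diffeomorphism $\Psi_0:\mathbb R^3\to(-1,1)^3$ that equals $C^{-1}$ on $\mathbb B$ and $\tanh$ outside a compact set.

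In cylindrical coordinates $\theta=(u\cos\psi,u\sin\psi,y)$, we have $\Psi_0^*\omega=dy+u^2d\psi$ on $\mathbb B$.

**Step 2. The periodic orbit.** Let $f(u,y)$ be smooth and compactly supported in $\{u>0,\ u^2+y^2<4u_0^2\}$, with

$$
f(u,y)=\frac y{u_0^2}+\frac{(u-u_0)^2+y^2}2\quad\text{near }(u_0,0).
$$

The map $T(u,\psi,y)=(u,\psi-f(u,y),y)$ is a diffeomorphism of $\mathbb R^3$. It preserves $\mathbb B$ and is the identity outside it. Set $\Psi=\Psi_0\circ T$.

On $\mathbb B$ we have $\Psi^*\omega=dy+u^2(d\psi-df)$. Near the circle $\{u=u_0,\ y=0\}$, the equation $\dot\theta=U(\theta)$ therefore reads

$$
2\dot u=-u^2(u-u_0),\qquad 2\dot y=1-\frac{u^2}{u_0^2}-u^2y,\qquad 2\dot\psi=1 .
$$

The $(u,y)$ system is autonomous and has an equilibrium at $(u_0,0)$. Its Jacobian there is triangular, with both eigenvalues equal to $-u_0^2/2$. The circle is thus a locally exponentially attracting periodic orbit. It lies in $\mathbb B$, so $V\le\eta$ on it.

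**Step 3. The true gradient.** Let $W=V\circ\Psi$. Its gradient is bounded, so the flow exists for all time. The gradient never vanishes, because $\partial_2V>0$ and $D\Psi$ is invertible.

Let $K$ be a closed ball outside which $\Psi=\tanh$, and let $K'$ be the concentric closed ball with radius larger by one. On $K'$, $\|\nabla W\|_2$ is bounded away from zero. Along the flow, $W\in[0,1]$ increases at rate $\gamma\|\nabla W\|_2^2$ per unit time and $\|\nabla W\|_2$ per unit length. Hence both the time spent and the length travelled in $K'$ are finite. The trajectory crosses $K'\setminus K$ only finitely often, and so it eventually stays outside $K$.

Put $P_2=(1+z_1)/2$ and $P_3=(1-z_1)/2$. From that time on,

$$
\dot\theta_s=\frac\gamma2P_s(1-z_s^2)\ge0\quad(s=2,3),\qquad 1-V=\frac12\sum_{s=2,3}P_s(1-z_s).
$$

For each $s$, either $z_s\to1$, or $\theta_s$ is bounded and $\int P_s\,dt<\infty$. In both cases the time average of $P_s(1-z_s)$ tends to zero. Since $V$ is nondecreasing, $V\to1$. ∎

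### A.2. Proof of Proposition 4.2

Set

$$
k=\lceil m/8\rceil,\qquad n=k\lfloor H/(4k)\rfloor,\qquad \tau=\frac1{2\sqrt k}.
$$

Since $H\ge8$, we have $k\le H/4$, and therefore $H/8\le n\le H/4$.

**Step 1. The MDP.** The state records the whole history.

The first $n$ steps have features $1,\dots,n$. Call the actions taken there $\xi\in\{\pm1\}^n$. The environment then draws independent signs $\sigma_i$ with means $v_i(\xi)$ and records them in the state. This is the only use of $v$.

Partition $[n]$ into blocks of $k$ features. The blocks are processed in turn, in $3k$ steps each, by sweeping three times through the features of the block in a fixed order. For a block $B$, let $(a_i)_{i\in B}$ and $(b_i)_{i\in B}$ be the actions in the first and second sweeps. Actions in the third sweep have no effect on rewards. Put

$$
Y_B=\sin\Big(\tau\sum_{i\in B}\sigma_i(b_i-a_i)\Big).
$$

The reward is $(1+Y_B)/2$ at each of the steps $2k,\dots,3k-1$ of the block. All other rewards are zero. The remaining $H-4n$ steps have feature 1.

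**Step 2. Symmetry.** Given any history preceding block $B$, its two action vectors are independent and identically distributed. Exchanging them changes the sign of $Y_B$, so $Y_B$ has conditional mean zero.

It follows that the expected reward at each step does not depend on the policy. It also follows that the rewards of $B$ contribute to $Q(s_h,1)-Q(s_h,-1)$ only when step $h$ lies in the first two sweeps of $B$.

**Step 3. The field.** Condition on $\sigma$, and let $\mathrm i$ denote the imaginary unit. For $l\in B$,

$$
\mathbb E\,e^{\mathrm i\tau\sigma_l(b_l-a_l)}=\cos^2\tau+z_l^2\sin^2\tau=:\chi(z_l).
$$

Let $i$ be the $j$-th feature of $B$. Half the difference between the means of $Y_B$ when $b_i$ is set to $+1$ and to $-1$ is

$$
\operatorname{Im}\big[\mathrm i\sigma_i\sin\tau\,(\cos\tau-\mathrm i\sigma_iz_i\sin\tau)\big]\prod_{l\in B\setminus\{i\}}\chi(z_l)
=\sigma_i\sin\tau\cos\tau\prod_{l\in B\setminus\{i\}}\chi(z_l).
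$$

The corresponding quantity for $a_i$ has the opposite sign.

Let $S_k=\sum_{l=0}^{k-1}\gamma^l$. The payments of the block have total discount $\gamma^{k-j}S_k$ when seen from $b_i$, and $\gamma^{2k-j}S_k$ when seen from $a_i$. The difference is $\gamma^{k-j}(1-\gamma)S_k^2$. Since $\mathbb E\sigma_i=\bar v_i(z)$, we obtain $g_i=\beta_i\bar v_i$ with

$$
\beta_i(z)=\frac{\gamma^{k-j}(1-\gamma)S_k^2}{2H}\,\sin\tau\cos\tau\prod_{l\in B\setminus\{i\}}\chi(z_l). \tag{3}
$$

Here $\gamma^0=1$, also when $\gamma=0$.

**Step 4. The size of $\beta_i$.** We have $(k-1)(1-\gamma)\le1/8$, so $\gamma^{k-1}\ge7/8$ and $\gamma^{k-j}S_k^2\ge\frac23k^2$. Moreover,

$$
\sin\tau\cos\tau=\frac{\sin2\tau}2\ge\frac5{12\sqrt k},\qquad \prod_{l\in B\setminus\{i\}}\chi(z_l)\ge\Big(1-\frac1{4k}\Big)^{k-1}\ge\frac34 .
$$

Using $k\ge m/8$ and $H\le8n$, we conclude that

$$
\beta_i(z)\ge\frac{(1-\gamma)k^{3/2}}{10H}\ge\frac{\varepsilon_\star}{2000\,n}.\qquad∎
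$$

**Remark A.1.** Formula (3) holds for every $\tau$. Take $\tau=\pi/4$, $v\equiv(-1,\dots,-1)$ and $z=(1,\dots,1)$. Then $\beta_i\ge(1-\gamma)k^2/(6H)$, so

$$
\operatorname{Gap}=2\sum_i\beta_i\ge(1-\gamma)k^2/24.
$$

This policy maximizes $J$, since $J$ is constant. Its gap is nevertheless of order $(1-\gamma)m^2$.

## B. Sample-based algorithms

### B.1. Proof of Theorem 5.1

We may assume $\varepsilon\le H$, since every policy has gap at most $H$.

**Step 1. Long episodes.** Suppose $H\ge1/(1-\gamma)$. The sequence $c_l=\gamma^l$ satisfies $\|c\|_2^2\le1/(1-\gamma)=\varepsilon_\star^2$. Apply Proposition 3.1 to the uniform policy with $w=\rho$. Features with $\rho_i=0$ have $G_{ia}=0$ and can be omitted. By the Cauchy–Schwarz inequality and $\sum_i\rho_i=1$,

$$
\operatorname{Gap}\le\sum_i\Big(\sum_aG_{ia}^2\Big)^{1/2}\le\Big(\sum_{i,a}\frac{G_{ia}^2}{\rho_i}\Big)^{1/2}\le\frac{\sqrt A\,\varepsilon_\star}2 .
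$$

From now on $m=H$. In Steps 2 to 4 we assume that all estimates have their prescribed accuracy.

**Step 2. The policy update.** Let $R=\frac1H\sum_tr_t\in[0,1]$ and $\Sigma=\sum_h\nabla_\theta\log x_{\phi(s_h),a_h}$. Then

$$
\nabla J=\mathbb E[R\Sigma],\qquad \nabla^2J=\mathbb E[R(\Sigma\Sigma^\top+\nabla\Sigma)].
$$

For a unit vector $e$, the variable $e^\top\Sigma$ is a sum of $H$ martingale differences, each with conditional variance at most one. The quantity $-e^\top(\nabla\Sigma)e$ is the sum of these conditional variances. Thus $\|\nabla^2J\|\le H$. The Hessian of the barrier has norm at most $\lambda A\|w\|_1=\varepsilon/2$. Hence $F_w$ is $2H$-smooth.

Put $\zeta=\lambda/(2d)$. At each iterate, compute an estimate $\hat F'$ of $\nabla F_w$ with Euclidean error at most $\zeta/4$. If $\|\hat F'\|_2\le3\zeta/4$, stop; then $\|\nabla F_w\|_2\le\zeta$. Otherwise add $\hat F'/(2H)$ to $\theta$. By smoothness, $F_w$ increases by at least

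$$
\frac1{2H}\Big(\frac{\|\hat F'\|_2^2}2-\frac\zeta4\|\hat F'\|_2\Big)\ge\frac{3\zeta^2}{64H}.
$$

The barrier is maximal at $\theta=0$ and $J\in[0,1]$, so $F_w$ can increase by at most one in total. There are therefore at most $22H/\zeta^2$ ascent steps.

**Step 3. The weight update.** We always have $w_i\ge1/d$, so $|\hat\rho_i-\rho_i|\le w_i/4$. A weight is doubled only when $\rho_i>w_i/2$. Consequently

$$
w_i\le\max\{1/d,\ 4\sup_x\rho_i(x)\}\le4,\qquad \|w\|_1\le1+4\kappa\le5\kappa .
$$

There are at most $d\log_2(4d)$ doublings. At termination, $\rho_i(x)\le w_i$ for all $i$.

**Step 4. The gap at termination.** We have

$$
\frac{\partial F_w}{\partial\theta_{ia}}=x_{ia}G^{\mathbf 1}_{ia}+\lambda w_i(1-Ax_{ia}),
$$

and this is at most $\zeta\le\lambda w_i/2$. Therefore

$$
G^{\mathbf 1}_{ia}\le\lambda Aw_i-\frac{\lambda w_i}{2x_{ia}} .
$$

Let $E=G-G^{\mathbf 1}$. By the arithmetic–geometric mean inequality,

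$$
E_{ia}\le\frac{\lambda w_i}{2x_{ia}}+\frac{x_{ia}E_{ia}^2}{2\lambda w_i}.
$$

Add the two inequalities, maximize over $a$ and sum over $i$. This gives

$$
\operatorname{Gap}(x)\le\lambda A\|w\|_1+\frac1{2\lambda}\sum_{i,a}\frac{x_{ia}E_{ia}^2}{w_i}.
$$

By linearity, $E=G^c$ with $c_l=\gamma^l-1$, and $\|c\|_2^2\le(1-\gamma)^2\sum_{l<H}l^2\le\varepsilon_\star^2/3$. Proposition 3.1 bounds the last sum in the display by $\varepsilon_\star^2/12$. Thus

$$
\operatorname{Gap}(x)\le\frac\varepsilon2+\frac{A\|w\|_1\varepsilon_\star^2}{12\varepsilon}\le\frac\varepsilon2+\frac{5A\kappa\,\varepsilon_\star^2}{12\varepsilon}\le\varepsilon .
$$

**Step 5. Sampling.** Since $\lambda\ge\varepsilon/(8Ad)$, Steps 2 and 3 require polynomially many estimates, each with inverse-polynomial accuracy. We cap both loops at the bounds above. Each estimate uses fresh episodes and averages either $R\Sigma$, whose coordinates are bounded by $H$, or the empirical feature frequencies. Hoeffding's inequality and a union bound complete the proof. ∎

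### B.2. Proof of Proposition 6.2

Let $q_{ia}(x)=\frac1H\sum_h\mathbb E_x[\mathbf 1\{\phi(s_h)=i\}Q_x(s_h,a)]$. Then

$$
\operatorname{Gap}(x)=\sum_i\Big(\max_aq_{ia}(x)-\sum_ax_{ia}q_{ia}(x)\Big). \tag{4}
$$

For one episode with uniformly random actions, the quantity

$$
\frac{A^H}H\sum_{h=1}^H\mathbf 1\{\phi(s_h)=i,\ a_h=a\}\prod_{l\ne h}x_{\phi(s_l),a_l}\sum_{t\ge h}\gamma^{t-h}r_t
$$

is unbiased for $q_{ia}(x)$. Indeed, its $h$-th term carries the importance weight of the policy that plays $a$ at step $h$ and follows $x$ elsewhere. It is bounded by $HA^H$ and is $H^2A^H$-Lipschitz in $x$ for the sup norm.

Let $\hat q$ be its average over $N$ episodes. Take a sup-norm net of the policies with mesh $\varepsilon/(8dH^2A^H)$. The logarithm of its size is polynomial in $d$, $A$, $H$ and $\log(1/\varepsilon)$. By Hoeffding's inequality, the stated number of episodes gives error at most $\varepsilon/(4d)$ on the whole net, with probability at least $1-\delta$. The Lipschitz bound then gives $|\hat q_{ia}(x)-q_{ia}(x)|\le\varepsilon/(2d)$ for all $x$, $i$ and $a$.

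By Brouwer's theorem, the Euclidean projection of $x+\hat q(x)$ onto the set of policies has a fixed point. At that point, (4) vanishes with $\hat q$ in place of $q$. Its true gap is therefore at most $\varepsilon$. ∎

## C. Lower bound

**Proof of Theorem 6.1.** Let $n$ be as in Proposition 4.2, and let $\alpha$ be the constant in Lemma D.2. Given a game with payoffs $u_i:\{\pm1\}^n\to[0,1]$, set

$$
v_i(\xi)=\frac{u_i(1,\xi_{-i})-u_i(-1,\xi_{-i})}2 .
$$

One evaluation of $v$ takes $n+1$ payoff queries. At the mixed profile with means $z$, the regret of player $i$ is

$$
\operatorname{reg}_i(z)=|\bar v_i(z)|-z_i\bar v_i(z)\ge0.
$$

The MDP of Proposition 4.2 has $A=2$, $d=n\le H/4$ and $\kappa=1$. By (2),

$$
\operatorname{Gap}(z)=\sum_i\beta_i(z)\operatorname{reg}_i(z)\ge\frac{\varepsilon_\star}{2000}\cdot\frac1n\sum_i\operatorname{reg}_i(z).
$$

Take $c_0=\alpha^2/2000$. At a $c_0\varepsilon_\star$-fixed point, the average regret is at most $\alpha^2$. By Markov's inequality, at most $\alpha n$ players have regret greater than $\alpha$.

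A learner that uses $N$ episodes, or $N$ sampled transitions, thus solves the problem of Lemma D.2 with at most $(n+1)N$ queries. Hence $N\ge2^{\alpha n}/(n+1)$. Since $H/8\le n\le H/4$, this is at least $2^{\alpha H/16}$ for all sufficiently large $H$. ∎

## D. Technical Lemmata

### D.1. Proof of Proposition 3.1

Let $S$ be the sum to be bounded, and put

$$
M_h=\frac{G^c_{\phi(s_h),a_h}(x)}{w_{\phi(s_h)}},\qquad Z_t=\sum_{h\le t}c_{t-h}M_h .
$$

These are defined almost surely, because features with $w_i=0$ are never visited. Since $\sum_ax_{ia}G^c_{ia}=0$, the $M_h$ are martingale differences under $x$. In particular, $\mathbb EZ_t=0$. Also,

$$
\frac1H\sum_h\mathbb EM_h^2=\sum_{i:\,w_i>0}\ \sum_a\frac{\rho_i\,x_{ia}(G^c_{ia})^2}{w_i^2}\le S .
$$

Expand one factor $G^c_{ia}$ in $S$. The baseline term vanishes because $\mathbb E[M_h\mid s_h]=0$, so

$$
S=\frac1H\sum_h\mathbb E\big[M_hQ^c_x(s_h,a_h)\big]=\frac1H\sum_t\mathbb E\big[(r_t-\tfrac12)Z_t\big].
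$$

By the Cauchy–Schwarz inequality and the orthogonality of the $M_h$,

$$
S^2\le\frac1{4H}\sum_t\mathbb EZ_t^2=\frac1{4H}\sum_t\sum_{h\le t}c_{t-h}^2\,\mathbb EM_h^2\le\frac{\|c\|_2^2}4\,S .\qquad∎
$$

### D.2. External results

**Lemma D.1** (disc theorem; Hirsch, 1976, Chapter 8, Section 3). *Every orientation-preserving smooth embedding of a closed ball of $\mathbb R^3$ into $\mathbb R^3$ extends to a diffeomorphism of $\mathbb R^3$ that is the identity outside a compact set.*

For the second result, a payoff query specifies a pure action profile and returns the payoffs of all players. The regret of a player at a mixed profile is her largest expected gain from a unilateral deviation.

**Lemma D.2** (Rubinstein, 2016; also implied by Babichenko & Rubinstein, 2017). *There is a constant $\alpha>0$ such that the following holds for all sufficiently large $n$. Consider $n$-player games with two actions per player and payoffs in $[0,1]$. Any randomized algorithm that, with probability at least $2/3$, finds a mixed profile in which at least $(1-\alpha)n$ players have regret at most $\alpha$ needs at least $2^{\alpha n}$ payoff queries in the worst case.*
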